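# Identifiable Designs of Multiple Discrete Databases Whose Likelihood Is Always Unimodal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several databases may describe one population, each recording some variables and each sampled conditionally on others. Even when they identify the joint distribution, their likelihood can have several maxima. For discrete variables with an unrestricted positive joint distribution, we determine exactly which identifiable designs give a unique maximum likelihood estimate (MLE) for all numbers of levels and all positive real frequencies. The condition concerns cycles in hypergraphs formed by the databases, and it can be checked in polynomial time. When it holds and the frequencies are positive, the likelihood has one stationary point, and the EM algorithm reaches it from every positive starting value. When it fails, there are numbers of levels and positive integer frequencies for which EM has a fixed point that is not a local maximum.

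## 1 Introduction

A medical question is often studied with a registry, a follow-up study and a case-control study together. Jia, Geng and Wang [9] represent each such source as a database $[B|A]$, in which the variables $B$ are observed within strata of the designed variables $A$. They give an algorithm that certifies identifiability of the joint distribution, and they propose to compute its MLE by the EM algorithm [3]. In general, however, EM is only guaranteed to approach stationary points [15]. So identifiability leaves open whether the MLE is unique and whether EM finds it.

Two cases are classical. If no database has designed variables, the log-likelihood is concave in the cell probabilities. This is the usual missing-data setting [6, 8]. If no database has missing variables, it is concave in their logarithms. This is biased sampling [7, 13], whose sample complexity was recently studied in [10]. Such cases can be combined when the likelihood factors in the sense of Rubin [11]. Turnbull [12] gave an iteration for data that are both coarsened and truncated. For general combinations of marginal and conditional databases, we know of no earlier necessary and sufficient condition on the design for uniqueness.

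In this paper we give such a condition for all identifiable designs (Theorem 1). Uniqueness is required for every choice of finite level sets and all positive real frequencies. We do not classify designs for one fixed choice of levels. The condition admits designs outside both classical cases. It also shows that adding a complete random sample to a design can destroy uniqueness, and that a cycle of marginal databases can do the same.

Sufficiency is proved by constructing, for any two distributions, a third whose conditionals dominate the geometric means of theirs. The construction uses Vorob'ev's extension theorem [14] and the theory of acyclic hypergraphs [2, 4]. Necessity is proved by constructing data for which the uniform distribution is a spurious stationary point. One ingredient is a system of modular equations around a cycle, a device familiar from work on inconsistent marginals [1, 14].

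Section 2 fixes the notation, and Section 3 presents the condition as an algorithm. Sections 4 and 5 prove sufficiency and necessity. Section 6 treats the EM algorithm, and Section 7 contains a numerical example.

## 2 Notation and Definitions

Let $V$ be a finite set of variables, each with finitely many levels. A *cell* of $T\subseteq V$ assigns a level to each variable in $T$. For a signed measure $p$, we write $p_T$ for its marginal on $T$. All distributions are strictly positive.

A *design* is a list of databases $D_k=[B_k|A_k]$, where $A_k$ and $B_k$ are disjoint and $B_k\ne\emptyset$. Put $V_k=A_k\cup B_k$. The design is *identifiable* if the conditionals $p(B_k|A_k)$ determine $p$ when every variable has at least two levels.

The *frequencies* $n_k$ are nonnegative real numbers indexed by the cells of $V_k$. Let $\Phi(p)$ be the vector of all values of $\log p(B_k|A_k)$, for all $k$. The log-likelihood is $\ell_n(p)=\langle n,\Phi(p)\rangle$.

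**Definition 1.** A design is *unimodal* if $\ell_n$ has exactly one stationary point for all levels and all positive frequencies. For given levels, it has the *mean property* if for any distributions $p,q$ there is a distribution $r$ with
$$r(B_k|A_k)\ \ge\ \sqrt{p(B_k|A_k)\,q(B_k|A_k)}\qquad\text{for all }k\text{ and all cells.}$$

We say that $D_k$ *covers* $T$ if $T\subseteq V_k$ and $T\not\subseteq A_k$. Two databases $D_j,D_k$ *overlap* if they cover a common set, or equivalently if both cover $V_j\cap V_k$. The *trace* of a design on $T$ consists of the databases $[B_k\cap T|A_k\cap T]$ with $B_k\cap T\neq\emptyset$. If a design has the mean property for all levels, so does every trace: give the other variables one level.

Now let $\mathcal H$ be a hypergraph on a set $B$, with $B$ itself among its edges. Write $y\le x$ if every edge containing $x$ contains $y$. Let ${\downarrow}T$ be the set of variables that are $\le$ some member of $T$, and call $T$ a *down-set* if ${\downarrow}T=T$.

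A *cycle* consists of distinct vertices $v_1,\dots,v_m$, with $m\ge3$, and edges $E_1,\dots,E_m$ such that $E_i$ contains $v_i$, $v_{i+1}$ and no other of these vertices. Indices are modulo $m$. These are the weak β-cycles of [4]. The vertices of a cycle are pairwise incomparable under $\le$. The *core* of the cycle is $\bigcap_iE_i$.

**Definition 2.** Let $\equiv$ be the smallest equivalence relation on $B$ with the following properties.

- (R1) The vertices of any cycle are equivalent.
- (R2) If $u$ is in the core of a cycle and $v$ is equivalent to its vertices, then $u\le v$ or $u\equiv v$.

A class with more than one member is a *cyclic class*. We say that $y$ *underlies* $x$ if $y\le x$ and no cyclic class contains both. In particular, $x$ underlies itself exactly when it belongs to no cyclic class.

The *reach* of a cycle is the set of endpoints $u_l$ of sequences $u_0,\dots,u_l$, with $l\ge0$, in which $u_0$ is a vertex, $u_1,\dots,u_l$ are in the core, and $u_i\not\le u_{i-1}$ for all $i$.

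## 3 Conditions for Unimodality from Multiple Databases

We begin with three lemmas. The sufficiency in the first is essentially Theorem 1 of [9]; see also [5]. We repeat its proof because we need the bounds.

**Lemma 1.** *A design is identifiable if and only if every nonempty $T\subseteq V$ is covered. In that case $p$ is a smooth function of its conditionals, and $p\ge\eta^{|V|}$ whenever all $p(B_k|A_k)\ge\eta$.*

*Proof.* Suppose $T$ is not covered. For each $x\in T$, take a nonzero function $\chi_x$ of $x$ with uniform mean zero and $|\chi_x|\le 1$. Multiplying the uniform distribution by $1+\frac12\prod_{x\in T}\chi_x$ changes no conditional in the design.

Conversely, put $T_0=V$ and $T_{t+1}=T_t\cap A_k$, where $D_k$ covers $T_t$. Let $X=T_t\setminus T_{t+1}$ and $G=A_k\setminus T_t$. If $p(V\setminus T_t|T_t)$ is known, then so is
$$\frac{p(X|G,T_{t+1})}{p(G|X,T_{t+1})}=\frac{p(X|T_{t+1})}{p(G|T_{t+1})}.$$
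Normalizing over $X$ gives $p(X|T_{t+1})$, and hence $p(V\setminus T_{t+1}|T_{t+1})$. This recovers $p$ smoothly. Each factor $p(X|T_{t+1})$ is an average of values of $p(X|A_k)$, so it is at least $\eta$. ∎

Thus, for an identifiable design and positive frequencies, the upper level sets of $\ell_n$ are compact and an MLE exists.

**Lemma 2.** *Fix an identifiable design and the levels.*

*(i) Under the mean property, every stationary point of $\ell_n$ is a global maximizer for any $n\ge0$, and it is unique if $n>0$.*

*(ii) If the MLE is unique for every $n>0$, then the mean property holds.*

*Proof.* (i) Let $p$ be stationary and let $q$ be arbitrary. For $t=2^{-i}$, repeated use of the mean property gives $r_t$ with $\Phi(r_t)\ge(1-t)\Phi(p)+t\Phi(q)$. Since conditional probabilities sum to one, those of $r_t$ differ from those of $p$ by $O(t)$. By Lemma 1, $r_t=p+O(t)$. Therefore
$$t\,(\ell_n(q)-\ell_n(p))\le\ell_n(r_t)-\ell_n(p)=O(t^2),$$
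and $\ell_n(q)\le\ell_n(p)$.

If $p\ne q$, their geometric means sum to less than one in some stratum, so some inequality in Definition 1 is strict. For $n>0$, they cannot both be maximizers.

(ii) Put $z=(\Phi(p)+\Phi(q))/2$ and $\sigma(n)=\max\ell_n$, so that $\sigma(n)\ge\langle n,z\rangle$. The maximizer $\hat p(n)$ is unique and stays locally in a compact set. Hence it is continuous, and $\sigma$ is differentiable with gradient $\Phi(\hat p(n))$. For $\varepsilon>0$, the function
$$\sigma(n)-\langle n,z\rangle+\varepsilon\sum_i(n_i-\log n_i)$$
attains its minimum in the open orthant. There $\Phi(\hat p(n))\ge z-\varepsilon$ in every coordinate. Let $\varepsilon\to0$ and take a limit point, which is positive by Lemma 1. ∎

**Lemma 3.** *(a) Let $a\ne b$ lie in an edge $F$. Suppose a walk from $a$ to $b$ has no inner vertex in $F$ and uses no edge containing both. Then $a,b$ are adjacent on a cycle formed by $F$ and edges of the walk.*

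*(b) A variable in two edges of a cycle is in its core, or is a vertex of a cycle sharing a vertex with it.*

*(c) For a cyclic class $R$, put $S_R=\{u:u\le v\text{ for all }v\in R\}$. Every member of $R$ lies in two edges of a cycle with vertices in $R$. Moreover, $S_R\cap R=\emptyset$ and ${\downarrow}R=R\cup S_R$.*

*(d) Any two members of a cyclic class are joined by a chain of reaches in which consecutive reaches intersect.*

*Proof.* (a) Take a shortest such walk among those using the given edges.

(b) Suppose the variable is neither a vertex nor in the core. Take a maximal run of edges omitting it. This run and its two neighbouring edges form a cycle through the variable.

(c) Build $\equiv$ by applying (R1) and then repeatedly (R2). A variable first enters a class of size greater than one either as a vertex or as the element $u$ of (R2). In both cases it lies in two edges of a cycle of that class, and it is $\not\le$ some member. Any variable below it lies in the same two edges, and so belongs to $R\cup S_R$ by (b), (R1) and (R2).

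(d) The equivalence generated by the reaches satisfies (R1), so it suffices to check (R2). Let $Q$ be one of its classes, and let $u\notin Q$ lie in two edges of a cycle with vertices in $Q$. By (b), $u$ is in the core. As $u$ is not in the reach, it is $\le$ every member of the reach. It therefore lies in two edges of any cycle whose reach meets this one. Continuing in this way, $u$ is $\le$ every member of $Q$. ∎

The following algorithm removes variables layer by layer, as the identifiability algorithm of [9] does, and tests each layer.

**Algorithm:** Detect unimodality of an identifiable design.

1. Reject unless the following holds.
   - (O) $A_j\cup A_k\subseteq V_j\cap V_k$ whenever $D_j$ and $D_k$ overlap.
2. Choose a database $[B|A]$ involving all current variables. Call $D_j$ *upper* if $V_j$ meets $B$, and *lower* otherwise. Let $\mathcal H$ consist of the sets $V_j\cap B$ for upper $D_j$. Let $\mathcal J$ index the upper databases with $B_j\cap A\ne\emptyset$.
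3. Reject unless the following hold in $\mathcal H$.
   - (L1) For each upper $D_j$, every $y\in A_j\cap B$ underlies every $x\in B_j\cap B$.
   - (L2) For all $i,j\in\mathcal J$, possibly equal, every $y\in A_j\cap B$ underlies every $x\in V_i\cap B$.
4. If $A=\emptyset$, accept. Otherwise replace the design by its trace on $A$ and return to Step 2.

Identifiability and (O) pass to traces. Every upper database overlaps $[B|A]$, so under (O) it satisfies $A\subseteq V_j$.

The running time is polynomial in the numbers of variables and databases. By Lemma 3(a), a graph search for each $F$ decides whether two variables are adjacent on a cycle. Using only edges that contain $u$, it decides whether such a cycle has $u$ in its core. The cyclic classes are then found by successive merging.

**Example 1.** Consider $[12|3]$, $[2|3]$, $[3|1]$. Condition (O) holds. The first layer has $\mathcal H=\{12,2,1\}$, and (L2) asks only that variable 1 underlie itself. The design is accepted. If the complete database $[123]$ is added, then 1 must also underlie 2, and the design is rejected.

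**Example 2.** The design $[1234]$, $[1|2]$, $[2|1]$, $[3|4]$, $[4|3]$ is accepted. The design $[1234]$, $[1|2]$, $[123]$, $[124]$, $[34]$ is rejected, because all four variables belong to one cyclic class. It is accepted once any one of its last four databases is removed.

## 4 Sufficiency of the Conditions

Fix $\mathcal H$, together with its relations $\le$ and $\equiv$. A *cut* of a down-set $T$ is a down-set $S\subseteq T$ whose members are $\le$ all members of $T\setminus S$. The cuts of $T$ are totally ordered by inclusion.

A hypergraph is *acyclic* if the graph joining variables in a common edge is chordal and each clique of that graph lies in an edge. This is equivalent to the running intersection property [2]. We use Vorob'ev's theorem [14]: nonnegative tables on the edges of an acyclic hypergraph, whose marginals agree on pairwise intersections, are the marginals of one nonnegative table.

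Among the families of down-sets that contain $\mathcal H$ and whose cycles all satisfy (R1) and (R2) for the fixed relation $\equiv$, choose a maximal one, $\mathcal L$.

**Lemma 4.** *The family $\mathcal L$ is closed under intersections and cuts. For $T\in\mathcal L$, let $\mathcal M(T)$ consist of the maximal members of $\mathcal L$ properly contained in $T$. Either $\mathcal M(T)$ is acyclic, or $T={\downarrow}W$ for a nonempty subset $W$ of a cyclic class.*

*Proof.* To show that a down-set $H$ belongs to $\mathcal L$, it suffices to check (R1) and (R2) for each cycle of $\mathcal L\cup\{H\}$ that uses $H$. Write its vertices as $a=c_0,c_1,\dots,c_{l+1}=b$, with $a,b\in H$. Write its other edges as $F_i\ni c_i,c_{i+1}$.

Let $H=E\cap E'$ with $E,E'\in\mathcal L$. For each $i$, one of $c_i,c_{i+1}$ is outside $H$, say outside $E$. Take the maximal run of vertices outside $E$ that contains it, together with the two neighbours of the run. With the edge $E$, these form a cycle of $\mathcal L$ through $c_i$ and $c_{i+1}$, whose core contains the original core. Both rules follow.

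Let $H$ be a cut of $T\in\mathcal L$. No vertex lies in $T\setminus H$, since vertices are incomparable. So we can replace $H$ by $T$, which does not decrease the core.

Now suppose $\mathcal M(T)$ is not acyclic. Then its graph has a chordless cycle $W$ of length at least four, or a minimal clique $W$ contained in no edge. In the first case choose $E_1,\dots,E_m\in\mathcal M(T)$ containing the consecutive pairs. In the second case $|W|\ge3$, and we choose them to contain the sets $W\setminus\{w\}$, so that any three form a cycle. In both cases $W$ lies in one cyclic class $R$, and the following hold.

1. If $F\in\mathcal L$ and $W\not\subseteq F$, then $F\cap W\subseteq E_j$ for some $j$. This is because $F\cap T$ lies in a member of $\mathcal M(T)$.
2. After any $E_j$ is removed, the remaining sets are connected through variables of $W\setminus E_j$.
3. Every member of ${\downarrow}W$ lies in two of the sets. Every variable in two of them lies in $R\cup S_R$, by Lemma 3(b) applied to $\mathcal L$.

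Take $H={\downarrow}W$, so that $S_R\subseteq H\subseteq R\cup S_R$. The incomparable variables $a,b$ are both in $S_R$ or both in $R$.

Suppose they are in $S_R$. This set is an intersection of edges, so it belongs to $\mathcal L$. No member of $R$ is in the core, since otherwise every edge of the cycle would contain $a$ and $b$. Replacing $H$ by $S_R$ thus preserves the vertices and the core.

Suppose they are in $R$. The core lies in $R\cup S_R$, so we need only show $c_i\equiv c_{i+1}$ for each $i$. If two of the $E_j$ contain both variables, then both lie in $R\cup S_R$. They are incomparable and one is outside $H$, so both lie in $R$.

If exactly one $E_j$ contains both, put $F=F_i\cap E_j$. If none does, put $F=F_i$ and choose $j$ by property 1, which applies because the down-set $F_i$ omits $a$ or $b$. Now walk from $c_i$ back to $a$, then to $b$ through the sets other than $E_j$ and variables of $W\setminus E_j$, and then on to $c_{i+1}$. Lemma 3(a) applies to this walk and $F$, and gives $c_i\equiv c_{i+1}$.

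Hence ${\downarrow}W\in\mathcal L$. It lies in $T$ but in no member of $\mathcal M(T)$, so it equals $T$. ∎

Group the variables outside the cyclic classes into *plain blocks*, putting $x,y$ together when $x\le y\le x$. For a plain block $U$, put $S_U={\downarrow}U\setminus U$. A *block* is a plain block or a cyclic class. By Lemma 3(c), variables with $x\le y\le x$ always share a block. For every block $R$, the set $S_R$ belongs to $\mathcal L$ and lies strictly below each member of $R$. A cut $S$ of $T$ is *good* if no block meets both $S$ and $T\setminus S$.

Given $p,q,r$, write
$$s^T=\sqrt{p_Tq_T},\qquad \phi_T=r_T/s^T .$$
The mean property asks that $\phi_{V_k}\ge\phi_{A_k}$ for all $k$. For $Y\subseteq T$, the Cauchy–Schwarz inequality gives $(s^T)_Y\le s^Y$. Consequently,
$$\phi_T\ge\phi_Y\quad\text{if }\phi_T\text{ depends only on the variables in }Y. \tag{1}$$

**Lemma 5.** *For any distributions $p,q$ on $B$ there is a distribution $r$ such that:*

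*(i) $\phi_T\ge\phi_S$ for every $T\in\mathcal L$ and every good cut $S$ of $T$;*

*(ii) $\phi_{{\downarrow}U}$ depends only on $S_U$, for every plain block $U$;*

*(iii) $\phi_T\ge\phi_Y$ whenever $Y\subseteq T\in\mathcal H$ and every member of $Y$ underlies every member of $T\setminus Y$.*

*Proof.* For a cyclic class $R$, let $Q_R$ be the arithmetic mean of the kernels $p(R|S_R)$ and $q(R|S_R)$. For a plain block, let it be their normalized geometric mean.

We define consistent distributions $r_T$, for $T\in\mathcal L$, in order of size, starting with $r_\emptyset=1$. Let $S$ be the largest good cut of $T$ other than $T$. Smaller good cuts of $T$ are good cuts of $S$, so for (i) it suffices to obtain $\phi_T\ge\phi_S$.

Suppose first that $T$ meets a block $R$ and $T\subseteq{\downarrow}R$. Then $S=S_R$. Let $r_T$ be the marginal of $r_SQ_R$. A smaller member of $\mathcal L$ inside $T$ either lies in $S$ or was defined by the same formula, so consistency holds. The inequality $\phi_T\ge\phi_S$ follows from the arithmetic-geometric mean inequality if $R$ is cyclic. If $R$ is plain, then $T={\downarrow}R$, statement (ii) holds, and (1) applies.

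Otherwise $\mathcal M(T)$ is acyclic by Lemma 4. For each $x\in T$, the set ${\downarrow}x$ belongs to $\mathcal L$ and differs from $T$. Hence the members of $\mathcal M(T)$ have union $T$. Taking $x\notin S$ shows that none of them is contained in $S$. So each $M\in\mathcal M(T)$ contains $S$ as a good cut, and
$$r_M\ \ge\ \phi_Ss^M\ \ge\ (\phi_Ss^T)_M .$$
The nonnegative tables $r_M-(\phi_Ss^T)_M$ agree on intersections. By Vorob'ev's theorem they are the marginals of a table $d\ge0$. Put $r_T=\phi_Ss^T+d$. This proves (i) and (ii), with $r=r_B$.

For (iii), if $Y$ is a down-set then it is a good cut. Otherwise $x\le y$ for some $x\in T\setminus Y$ and $y\in Y$. Then $x,y$ lie in one plain block $U$, and $S_U\subseteq Y\subseteq{\downarrow}U$. The set ${\downarrow}U$ is a cut of $T$. It is good, since a block split by it would be a cyclic class meeting both $Y$ and $T\setminus Y$. By (i), (ii) and (1), we get $\phi_T\ge\phi_{{\downarrow}U}\ge\phi_Y$. ∎

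**Lemma 6.** *An accepted design has the mean property for all levels.*

*Proof.* Use the notation of the first layer. By induction on the number of variables, the trace on $A$ has the mean property, and hence so does the trace on any subset of $A$.

For each cell $a$ of $A$, apply Lemma 5 to $p(B|a)$ and $q(B|a)$ to define $r(B|a)$. For any choice of $r_A$, condition (L1) gives $\phi_{V_j}\ge\phi_{A\cup A_j}$ for all upper $D_j$. This settles the upper databases outside $\mathcal J$. If $A_j\subseteq A$ for all $j\in\mathcal J$, we finish by taking $r_A$ from the mean property of the trace on $A$.

Otherwise the set $\bigcup_{j\in\mathcal J}(A_j\cap B)$ is nonempty. By (L2) it lies in one plain block $U$, whose members are $\le$ all members of $V_i\cap B$ for every $i\in\mathcal J$. Thus $S_U=\emptyset$, and $U$ is a good cut of each such $V_i\cap B$. It follows that
$$\phi_{V_i}\ge\phi_{A\cup U}\quad\text{and}\quad A_i\subseteq A\cup U\qquad(i\in\mathcal J),$$
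and that $r(U|a)$ is proportional to $s^{A\cup U}(a,\cdot)$.

Start with $A^*=A$. While some $A_i$, $i\in\mathcal J$, is incomparable with $A^*$ under inclusion, replace $A^*$ by $A^*\cap A_i$. Every lower $V_l$ stays inside $A^*$. Indeed, if $V_l\subseteq A^*$ and $V_l\not\subseteq A_i$, then $D_l$ and $D_i$ overlap, and (O) gives $A_i\subseteq V_l\subseteq A^*$.

Take $r_{A^*}$ from the mean property of the trace on the final $A^*$. This settles the lower databases. Extend it by $r_{A\cup U}=\psi\,s^{A\cup U}$, where $\psi$ is the function of $A^*$ that gives the required marginal. This agrees with the kernel $r(U|a)$ already chosen.

Let $i\in\mathcal J$. If $A_i\supseteq A^*$, then $\phi_{A\cup U}\ge\phi_{A_i}$ by (1). If $A_i\subseteq A^*$, then $\phi_{A\cup U}\ge\phi_{A^*}\ge\phi_{A_i}$ by (1) and the choice of $r_{A^*}$. ∎

## 5 Necessity of the Conditions

In this section all constructed numbers are rational, and $\mathbb E$ denotes expectation under the uniform distribution. A level of a variable may be a tuple of several coordinates.

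A *certificate* consists of levels, functions $g_k\ge0$ of $V_k$, and a function $h$ of $V$ with $\mathbb Eh=0$, such that:

- (C1) $\sum_k\big(g_k-\mathbb E[g_k|A_k]\big)=0$;
- (C2) $g_k\,\mathbb E[h|V_k]=0$ for every $k$;
- (C3) $g_j\,\mathbb E[h|A_j]$ is not identically zero, for some $j$.

**Lemma 7.** *Given a certificate, there are positive integer frequencies for which the uniform distribution is stationary but is not a local maximum.*

*Proof.* Let $p^0$ be uniform and put $n_k=g_kp^0_{V_k}$. For $\mathbb Eh'=0$, the value $\ell_n(p^0(1+th'))$ equals a constant plus
$$\sum_k\mathbb E\Big[g_k\log\frac{1+t\,\mathbb E[h'|V_k]}{1+t\,\mathbb E[h'|A_k]}\Big].$$
By (C1), the first derivative at $t=0$ vanishes for every $h'$. For $h'=h$, the second derivative is $\sum_k\mathbb E[g_k\mathbb E[h|A_k]^2]>0$, by (C2) and (C3). Both facts persist when a small positive rational constant is added to each $g_k$. Finally, clear denominators. ∎

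To build certificates, fix a hypergraph $\mathcal H$ on $B$ and a variable $y\in B$. A *system* consists of:

- a set $N\subseteq B$ and levels, where variables outside $N$ have one level;
- a *payment* $f_E\ge0$, depending on the variables in $E$, for each edge $E$;
- a constant $c$ and a signed measure $\kappa$ of total mass one.

These must satisfy:

- (S1) $\sum_Ef_E\le c$ everywhere, with equality on the support of $\kappa$;
- (S2) $f_E\kappa_E=0$ for every edge $E$ containing $y$;
- (S3) $\sum_{E\not\ni w}f_E<c$ everywhere, for each $w\in N$.

We shall find a system with $x\in N$ whenever $y$ does not underlie $x$. The basic construction uses one cycle.

**Lemma 8.** *Let $v,v'$ be adjacent on a cycle with vertex set $Z$. Call their common edge central, the other edge at $v$ left, and the other edge at $v'$ right. Let $\alpha,\beta$ range over finite sets of rationals.*

*There are levels for $Z$ and a constant $\Pi_0$ with the following property. For each $\alpha,\beta$, put $\Pi=\Pi_0+\alpha+\beta$. Each edge of the cycle can be given a nonnegative payment depending on its two vertices, and there is a signed measure $\kappa_Z^{\alpha,\beta}$ of mass one, such that:*

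*(i) Only the central and left payments depend on $\alpha$. Only the central and right payments depend on $\beta$.*

*(ii) The total payment is at most $\Pi$, with equality on the support of $\kappa_Z^{\alpha,\beta}$. If any two edges are omitted, it is less than $\Pi$.*

*(iii) On each edge other than the right one, the marginal is concentrated on cells paying zero. On the right edge it is $\nu_0+\Pi\nu_1$, where $\nu_0,\nu_1$ are fixed and $\nu_0$ is concentrated on cells paying zero.*

*(iv) The marginals on $Z\setminus\{v\}$ and on $Z\setminus\{v'\}$ are fixed affine functions of $\Pi$.*

*Proof.* After shifting and rescaling, assume that $\alpha,\beta$ are integers in $[10D,11D]$ for a positive integer $D$. Call the remaining $e=|Z|-3$ edges *middle* edges. Put
$$J=10D,\qquad J'=12D,\qquad \pi=\alpha+\beta,\qquad \Pi=\pi+eJ.$$

*The payments.* Give $v$ a label $a\in\{J,J'\}$, give $v'$ a label $b\in\{J,J'\}$, and give each other vertex a label $\zeta\in\{-D,0,D\}$. Each vertex also carries a residue modulo a fixed integer $L>(|Z|+1)J$. An edge has a *cap* determined by the labels at its ends:

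| left | right | central | middle |
|---|---|---|---|
| $\min(a,\alpha+\zeta)$ | $\min(b,\beta-\zeta)$ | $\pi+J-a-b$ | $J$ |

Orient the cycle. For each edge take the difference of its two residues, add $\Pi$ if the edge is central, and reduce the result to $\xi\in\{0,\dots,L-1\}$. The edge *succeeds* if $\xi$ is at most its cap and, for a middle edge, its two labels agree. It pays $\xi$ if it succeeds, and zero otherwise.

The caps are bounded by the positive numbers $a,\ b,\ \pi+J-a-b,\ J,\dots,J$. These sum to $\Pi+J<L$, and each noncentral one is at least $J$. If all edges succeed, the total is congruent to $\Pi$, and so equals $\Pi$. If a noncentral edge fails, the total is at most $\Pi$. If only the central edge fails, all labels $\zeta$ agree, so the left and right caps sum to at most $\pi$, and the total is again at most $\Pi$. Omitting two edges removes more than $J$ from the bound $\Pi+J$. This proves (i) and the inequalities in (ii).

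*The measure.* Choose labels with a common $\zeta$, and integer payments between zero and the caps that sum to $\Pi$. The uniform distribution on the $L$ residue vectors having these values of $\xi$ is called a *state*. Its marginal on an edge is determined by the two labels and the payment, and we write it as $\langle\text{labels};\text{payment}\rangle$. A state is *full* if every middle edge pays $J$.

We claim that some linear combination $\kappa'$ of full states has the marginals
$$\begin{aligned}
\text{left: }&\ \langle J,0;0\rangle-e\langle J,0;J\rangle,\\
\text{right: }&\ \langle J,0;0\rangle-e\langle J,0;J\rangle+\Pi\big(\langle J,0;1\rangle-\langle J,0;0\rangle\big),\\
\text{central: }&\ \langle J,J';0\rangle+\langle J',J;0\rangle-\langle J',J';0\rangle-e\langle J,J;\pi-J\rangle .
\end{aligned}\tag{2}$$
Every term occurs in a full state. The central payment zero occurs for $(a,b,\zeta)=(J,J',-D)$, $(J',J,D)$ and $(J',J',0)$. The other terms occur for $(J,J,0)$.

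By linear duality, it suffices to consider functions with
$$G_1(a,\zeta;\xi_1)+G_2(b,\zeta;\xi_2)+G_3(a,b;\xi_3)=0$$
on all full states, and to show that their total pairing with (2) is zero.

For fixed labels, any two of the three caps sum to at most $\pi$, and all three sum to $\pi+\Delta$ with $\Delta\ge J-6D\ge4$. So the full states are obtained by subtracting from these caps any three nonnegative integers with sum $\Delta$. Moving one unit between two edges shows that $G_1,G_2,G_3$ are affine in their payments, with a common slope.

If one of $a,b,\zeta$ is changed, one edge keeps its labels, and its two largest payments remain possible. Hence the slope $\lambda$ is the same for all labels. We may therefore write $G_i=\lambda\xi_i+\gamma_i$, where
$$\gamma_1(a,\zeta)+\gamma_2(b,\zeta)+\gamma_3(a,b)=-\lambda\pi .$$
Taking $\zeta=0$ gives $\gamma_3(J,J')+\gamma_3(J',J)-\gamma_3(J',J')=\gamma_3(J,J)$. The pairing with (2) is thus
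$$-(1-e)\lambda\pi+\lambda\big(\Pi-2eJ-e(\pi-J)\big)=0,$$
which proves the claim.

For each middle edge, add to $\kappa'$ the state with labels $(J,J,0)$ in which that edge pays zero and all others pay their caps. Call the result $\kappa_Z^{\alpha,\beta}$. It has mass $(1-e)+e=1$, and the added states cancel the terms with coefficient $-e$ in (2). On a middle edge, the marginal is concentrated on $\zeta=0$, and payment $J$ has weight $(1-e)+(e-1)=0$. This proves (iii).

Finally, the marginal of a state on $Z\setminus\{v'\}$ is determined by $a$, $\zeta$ and the left and middle payments. The analogous statement holds on $Z\setminus\{v\}$. So (iv) follows from (2). ∎

Next we connect cycles. Call a variable $u$ *supplied* if there is an integer $d$ with the following property. For every finite $\Theta\subset\mathbb Q$, there are systems indexed by $\theta\in\Theta$, with common levels, a common set $N$, and constants $c=c_0+\theta$. For every edge $E$ omitting $u$, the payment $f_E$ does not depend on $\theta$, and $\kappa_E$ is a polynomial in $\theta$ of degree at most $d$.

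If $y\not\le u$, then $u$ is supplied. Take $N=\emptyset$, and let one edge that contains $u$ but not $y$ pay $c_0+\theta$, with $c_0$ large.

**Lemma 9.** *If a member of the reach of a cycle is supplied, then all its vertices and core variables are supplied. In that case there is also a system whose set $N$ contains every variable lying in two edges of the cycle.*

*Proof.* For adjacent vertices $v,v'$, let $C^*$ consist of the core variables that belong to every edge of $\mathcal H$ containing both $v$ and $v'$. We first prove the following.

*Claim.* Let $u_0=v$ and $u_1,\dots,u_l\in C^*$, with $u_i\not\le u_{i-1}$. If $u_l$ is supplied, then every $u\in\{v'\}\cup C^*$ is supplied.

Let $d$ be the degree bound for $u_l$. For $1\le i\le l$, choose an edge $F_i$ containing $u_{i-1}$ but not $u_i$. For $0\le i\le l$, give $u_i$ a new coordinate $\mu_i\in\{0,\dots,d_i\}$, where $d_i=2^i(d+1)$. Add together three kinds of payments, using separate coordinates for the first two:

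1. those of Lemma 8, with $\alpha=-\sum_i\mu_i$ and $\beta=\theta$;
2. those of the old systems supplying $u_l$, with parameter $\mu_l$;
3. the payment $\mu_{i-1}$ on $F_i$, for $1\le i\le l$.

Each payment depends only on variables of its edge, and only edges containing $u$ have payments that depend on $\theta$. The $\mu_i$ cancel in the sum of the upper bounds, which is $\Pi_0+c_0+\theta$. Enlarge $N$ by all variables in two edges of the cycle. Then (S3) follows from Lemma 8(ii) and the old (S3).

Let $\omega_i(\mu;t)$ be the Lagrange basis polynomial in $t$ for the node $\mu\in\{0,\dots,d_i\}$. Thus
$$\sum_\mu\omega_i(\mu;t)P(\mu)=P(t)\quad\text{if }\deg P\le d_i,\qquad \omega_i(\mu;0)=0\quad\text{if }\mu>0. \tag{3}$$
Put $t_i=\Pi_0+\theta-\sum_{j>i}\mu_j$, so that $t_{i-1}=t_i-\mu_i$ and $\Pi=t_0-\mu_0$. With $\delta_\mu$ the point mass at $\mu=(\mu_0,\dots,\mu_l)$, define
$$\kappa^\theta=\sum_{\mu}\ \prod_{i=0}^l\omega_i(\mu_i;t_i)\ \ \delta_\mu\otimes\kappa_Z^{\alpha,\theta}\otimes\kappa_{\rm old}^{\mu_l}.$$
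Summing over $\mu_0,\mu_1,\dots$ in turn shows that the mass is one. Condition (S1) holds term by term.

For (S2), consider a cell with positive payment in an edge containing $y$. If an old payment is positive there, or a cycle payment other than the right one, then every term of the marginal vanishes at that cell. Two cases remain.

Suppose the right payment is positive. The right edge omits $v$, so $\mu_0$ is summed out. The cycle contributes the factor $(t_0-\mu_0)\nu_1$. The old system contributes a polynomial in $\mu_0$ of degree at most $d$. By (3), the sum is zero.

Suppose $\mu_{i-1}>0$ on $F_i$. This edge omits $u_i$, so $\mu_i$ is summed out. As $u_i\in C^*$, the edge also omits $v$ or $v'$, and Lemma 8(iv) applies. The factors other than $\omega_i$ therefore form a polynomial in $\mu_i$ of degree at most
$$d_0+\dots+d_{i-1}+1+d=d_i .$$
Its value at $\mu_i=t_i$ contains the factor $\omega_{i-1}(\mu_{i-1};0)=0$. By (3), the sum is again zero.

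An edge omitting $u$ omits $v$ or $v'$. Its marginal is thus a polynomial in $\theta$ of degree at most $1+\sum_id_i$, a bound independent of $\Theta$. This proves the claim.

The case $l=0$ shows that if one vertex of a cycle is supplied, then all its vertices are, and so is $C^*$. It also gives the required set $N$. For a core variable $w\notin C^*$, take an edge containing $v,v'$ but not $w$. With the left and right edges it forms a cycle on $v,v',w$, whose core contains $C^*$. Hence $w$ is supplied too.

It remains to pass from a supplied member $u_l$ of the reach to a vertex. We use induction on $l$, over all cycles. Put $v=u_0$ and choose a neighbour $v'$. If $u_1,\dots,u_l\in C^*$, the claim applies. Otherwise take the last $i\ge1$ with $u_i\notin C^*$. The shorter sequence $u_i,\dots,u_l$ places $u_l$ in the reach of the cycle on $v,v',u_i$. By induction, $v$ is supplied. ∎

**Lemma 10.** *If $y$ does not underlie $x$, then there is a system with $x\in N$.*

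*Proof.* If $y\not\le x$, give every variable one level and take $N=\{x\}$. Let one edge containing $x$ but not $y$ pay $c=1$.

Otherwise $x$ and $y$ lie in a cyclic class $R$. By Lemma 3(c), $y\not\le v$ for some $v\in R$, and this $v$ is supplied. By Lemmas 3(d) and 9, all of $R$ is supplied. The variable $x$ lies in two edges of a cycle with vertices in $R$. Apply Lemma 9 to that cycle. ∎

**Lemma 11.** *A rejected design has a certificate in which every variable has at least two levels.*

*Proof.* Suppose (O) fails, with $D_j,D_k$ overlapping and $y\in A_j\setminus V_k$. Let all variables take the values $\pm1$, and let $\chi$ be the product of those in $V_j\cap V_k$. Put $g_j=1+\chi$, $g_k=1-\chi$ and $h=(1-\chi)y$, with all other $g$'s zero. Then (C1) and (C2) hold, and $\mathbb E[h|A_j]=y$.

Now assume (O). A certificate for a trace is also one for the whole design, with any levels for the other variables. So we may suppose that (L1) or (L2) fails in the first layer, for a pair $x,y$.

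Take the system of Lemma 10. Assign each edge to one upper database having that set as $V_k\cap B$. Write $f_k$ for its payment, and put $f_k=0$ for the remaining upper databases. Lower databases receive $g_k=0$.

Give every variable $w\in V$ a new coordinate with $1/\varepsilon\ge2$ values, exactly one of which is called *on*. Let $I_w$ be the indicator that $w$ is on. Variables in $A$ have no other coordinate. Give $y$ a further coordinate $\tau=\pm1$, and put
$$h=\kappa\,\tau\prod_{w\in V}I_w .$$
Multiply each $f_k$ by $\prod_{w\in V_k\cap N}I_w$. By (S3), there is $\gamma>0$, independent of $\varepsilon$, such that $\sum_kf_k\le c-\gamma$ whenever a variable in $N$ is off. Also $f_k\mathbb E[h|V_k]=0$. This follows from (S2) if $y\in V_k$, and from averaging over $\tau$ otherwise.

We now define $g_k$ for upper databases. Call $g_k-\mathbb E[g_k|A_k]$ the *contribution* of $g_k$.

If $B_k$ contains some $w\in N$, then $\mathbb E[f_k|A_k]\le\varepsilon c$. Put
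$$g_k=f_k+\frac{1-I_w}{1-\varepsilon}\big(\varepsilon c-\mathbb E[f_k|A_k]\big).$$
Its contribution is $g_k-\varepsilon c$, which does not involve the variables in $A$.

Otherwise $f_k$ is a function of $A_k$. Choose $w\in B_k$. Let $b=0$ if $w\in B$, and $b=\mathbb Ef_k$ if $w\in A$. Put
$$g_k=\frac{(f_k-b)^+I_w+(b-f_k)^+(1-I_w)}{1-\varepsilon}.$$
Its contribution is $(f_k-b)(I_w-\varepsilon)/(1-\varepsilon)$. In both cases the contribution has conditional mean zero given $A$.

If the failure is in (L1), at $D_j$, add $\varepsilon(1-I_x)$ to $g_j$.

If the failure is in (L2), at $D_i,D_j$, put $\chi=\prod_{w\in A}(I_w-\varepsilon)/(1-\varepsilon)$. Then $|\chi|\le1$, and $\chi$ averages to zero over any one variable of $A$. Add $\varepsilon(1-I_x)(1+\chi)$ to $g_i$, and add $\varepsilon(1-\varepsilon)(1-\chi)$ to $g_j$. Given $A$, the contributions of these additions have means $\varepsilon(1-\varepsilon)\chi$ and $-\varepsilon(1-\varepsilon)\chi$.

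The sum $\rho$ of all contributions therefore satisfies $\mathbb E[\rho|A]=0$. Consider the stratum in which all of $A$ is on. There, for a suitable constant $c'$,
$$\rho+c'\ \le\ \sum_kf_k+O(\varepsilon)\,\mathbf 1\{\text{some variable in }N\text{ is off}\}\ \le\ c$$
when $\varepsilon$ is small, with equality throughout on the support of $h$.

Let $\rho^*$ be the function of $A$ giving the maximum of $\rho$ in each stratum. Add $\rho^*-\rho\ge0$ to the function $g$ of the database $[B|A]$. This addition contributes $-\rho$, so (C1) holds.

The last addition vanishes on the support of $h$. Every other term of $g_k$ is positive only where $f_k>0$ or where a variable of $V_k$ is off. This gives (C2).

Finally, $\mathbb E[h\tau]>0$ and $y\in A_j$, so $\mathbb E[h|A_j]$ is not identically zero. The term added to $g_j$ for the failed condition is positive somewhere in each stratum of $A_j$. This gives (C3). ∎

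**Theorem 1.** *For an identifiable design, the following are equivalent.*

*(a) The algorithm accepts.*

*(b) The mean property holds for all levels.*

*(c) The design is unimodal.*

*(d) The MLE is unique for all levels and all positive real frequencies.*

*If these hold, every positive stationary point is a global maximizer even when some frequencies are zero. If they fail, there are levels and positive integer frequencies for which the uniform distribution is stationary but is not a local maximum.*

*Proof.* Lemma 6 gives (a) ⇒ (b). Lemma 2 and the existence of the MLE give (b) ⇒ (c) ⇒ (d) ⇒ (b), and also the statement about zero frequencies. If the algorithm rejects, Lemmas 11 and 7 give the stated integer frequencies. These contradict (b), by Lemma 2(i). ∎

In particular, the outcome does not depend on the choices made in Step 2.

**Corollary 1.** *A design containing the complete database $[V]$ is unimodal if and only if, in the hypergraph of the sets $V_k$, every member of $A_k$ underlies every member of $B_k$, for all $k$.*

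*Proof.* Choose $[V]$ in Step 2. The stated condition is then (L1), and (L2) is empty. The condition also implies (O): if $D_j$ overlaps $D_k$, then $V_k$ meets $B_j$, and so contains $A_j$. ∎

A Dirichlet prior with all parameters greater than one acts as a complete database. So, for any design, Corollary 1 also decides whether the posterior mode is unique for all levels, frequencies and priors of this kind.

## 6 Maximum Likelihood Estimation of Probabilities

We write the Poisson EM algorithm of [9] for a general design. Regard stratum $a$ of $D_k$ as the observed part of a complete table with independent Poisson counts of means $\lambda_k(a)p(z)$, where $z$ runs over the cells of $V$.

1. E-step:
$$\hat n_{k,a}(z)=\begin{cases}n_k(z_{V_k})\,p(z)/p_{V_k}(z)&\text{if }z_{A_k}=a,\\ \lambda_k(a)\,p(z)&\text{otherwise.}\end{cases}$$
2. M-step:
$$\lambda_k(a)=\sum_z\hat n_{k,a}(z),\qquad p(z)\propto\sum_{k,a}\hat n_{k,a}(z).$$

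**Corollary 2.** *For an identifiable design, this iteration converges to an MLE for all levels, all positive frequencies and all positive starting values if and only if the algorithm of Section 3 accepts.*

*Proof.* Let $n_k(a)$ be the stratum total. Up to a constant, the observed Poisson log-likelihood is
$$\ell_n(p)+\sum_{k,a}\Big[n_k(a)\log\big(\lambda_k(a)p_{A_k}(a)\big)-\lambda_k(a)p_{A_k}(a)\Big].$$
Its upper level sets are compact. Its stationary points are the pairs in which $p$ is stationary for $\ell_n$ and $\lambda_k(a)=n_k(a)/p_{A_k}(a)$.

The update is continuous, and the M-step maximizes a strictly concave function. Hence the fixed points are exactly the stationary points, and the likelihood increases strictly at every other point. Every limit point of the iteration is therefore stationary (compare [15]). For an accepted design there is only one such point. For a rejected design, Theorem 1 provides a fixed point that is not an MLE. ∎

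## 7 A Numerical Example

Let $X$ be a binary exposure and $Y$ a binary outcome. Table 1 gives artificial data from a follow-up study $[Y|X]$, a registry $[Y]$ and a survey $[X]$. The design is identifiable, but its first two databases violate (O).

**Table 1.** Three databases on an exposure and an outcome

| Database | Variable recorded | Level 1 | Level 0 |
|---|---|---|---|
| Follow-up, $X=1$ | $Y$ | 10 | 90 |
| Follow-up, $X=0$ | $Y$ | 10 | 90 |
| Registry | $Y$ | 180 | 20 |
| Survey | $X$ | 10 | 10 |

The likelihood is unchanged when the two levels of $X$ are exchanged. Among symmetric distributions it is maximized by the uniform one, with value $420\log\frac12\approx-291.1$. The uniform distribution is stationary, so with the corresponding Poisson means it is a fixed point of EM.

However, the distribution with
$$P(X=1)=0.9,\qquad P(Y=1|X=1)=2/3,\qquad P(Y=1|X=0)=0.1$$
has log-likelihood about $-267.3$. So no MLE is symmetric, and there are at least two. Here the registry conflicts with the follow-up study, and the conflict can be attributed to either exposure group. By Theorem 1, no positive frequencies produce such a tie in an accepted design, however strongly the databases disagree.

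## References

[1] A. Atserias, P. G. Kolaitis, Consistency, acyclicity, and positive semirings, arXiv:2009.09488 (2020).

[2] C. Beeri, R. Fagin, D. Maier, M. Yannakakis, On the desirability of acyclic database schemes, *J. ACM* 30 (1983) 479–513.

[3] A. P. Dempster, N. M. Laird, D. B. Rubin, Maximum likelihood from incomplete data via the EM algorithm, *J. R. Stat. Soc. B* 39 (1977) 1–38.

[4] R. Fagin, Degrees of acyclicity for hypergraphs and relational database schemes, *J. ACM* 30 (1983) 514–550.

[5] A. Gelman, T. P. Speed, Characterizing a joint probability distribution by conditionals, *J. R. Stat. Soc. B* 55 (1993) 185–188; corrigendum, 61 (1999) 483.

[6] Z. Geng, K. Wan, F. Tao, Mixed graphical models with missing data and the partial imputation EM algorithm, *Scand. J. Stat.* 27 (2000) 433–444.

[7] R. D. Gill, Y. Vardi, J. A. Wellner, Large sample theory of empirical distributions in biased sampling models, *Ann. Statist.* 16 (1988) 1069–1112.

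[8] S. Hoşten, S. Sullivant, The algebraic complexity of maximum likelihood estimation for bivariate missing data, arXiv:0709.0935 (2007).

[9] J. Jia, Z. Geng, M. Wang, Identifiability and estimation of probabilities from multiple databases with incomplete data and sampling selection, in *Structural, Syntactic, and Statistical Pattern Recognition*, LNCS 4109, Springer, 2006.

[10] J. Kleinberg, A. Saberi, X. Tan, G. Velegkas, Learning distributions from multiple data providers, arXiv:2607.24732 (2026).

[11] D. B. Rubin, Characterizing the estimation of parameters in incomplete-data problems, *J. Amer. Statist. Assoc.* 69 (1974) 467–474.

[12] B. W. Turnbull, The empirical distribution function with arbitrarily grouped, censored and truncated data, *J. R. Stat. Soc. B* 38 (1976) 290–295.

[13] Y. Vardi, Empirical distributions in selection bias models, *Ann. Statist.* 13 (1985) 178–203.

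[14] N. N. Vorob'ev, Consistent families of measures and their extensions, *Theory Probab. Appl.* 7 (1962) 147–163.

[15] C. F. J. Wu, On the convergence properties of the EM algorithm, *Ann. Statist.* 11 (1983) 95–103.
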